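# Power-law anisotropy makes kernel interpolation benign

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines and wide neural networks often predict well after fitting noisy labels exactly. For the standard kernels, however, such benign overfitting has been proved only when the input dimension grows with the sample size, and it is known to fail in fixed finite dimension. Whether it can occur on a single fixed distribution has remained open. Here, we show that it occurs for infinite-dimensional inputs with a power-law spectrum of any exponent $\alpha>1$, under mild tail and density conditions. For the Laplace kernel, all Matérn kernels, and the ReLU neural tangent kernel of any depth, interpolating $n$ labels with noise variance $\sigma^2$ adds only $O(\sigma^2/\log n)$ to the test error. The interpolant is consistent in $L^p$, $p<2$, for every square-integrable target, and in $L^2$ under any source condition. We further prove that the rate $1/\log n$ cannot be improved. For the Laplace kernel on Gaussian inputs, its constant, averaged over logarithmic scales, is exactly $\alpha/2$. The proofs use no assumption on the kernel eigenfunctions and no Gaussian universality ansatz.

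## 1 Introduction

A predictor that fits every noisy label can still generalize. This was observed for deep networks (Zhang et al., 2017) and then for the Laplace kernel (Belkin et al., 2018b). Kernel interpolation has since become the basic model of the phenomenon, because infinitely wide networks in the lazy regime converge to the interpolant of their neural tangent kernel (NTK; Jacot et al., 2018). Overfitting is called *benign* if the excess risk tends to zero, and *tempered* if it tends to a positive constant (Mallinar et al., 2022).

Bartlett et al. (2020) characterized benign overfitting for linear regression with independent sub-Gaussian features. On a fixed distribution it appears to be exceptional: eigenvalues $k^{-a}\log^{-\beta}(k+1)$ are benign only if $a=1$ and $\beta>1$. Their assumptions exclude the NTK, and they left the extension to neural networks open. Later work on the Laplace kernel and the NTK proved inconsistency in fixed dimension, and consistency along sequences of distributions whose dimension grows polynomially with $n$.

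Neither setting, however, describes a learner who collects more and more data from one high-dimensional source. The usual model of such a source has covariance eigenvalues of order $k^{-\alpha}$ with $\alpha>1$. Its rank is infinite, so the negative results do not apply. Its effective rank is bounded, so the positive results do not apply either. Existing theory points toward tempered overfitting. Polynomial kernels inherit the exponent $\alpha$ from the inputs (Wortsman & Loureiro, 2025; Paquette et al., 2026), and a kernel with that exponent is predicted to have limiting excess risk $(\alpha-1)\sigma^2$ (Mallinar et al., 2022). We show that for the Laplace kernel and the ReLU NTK the limit is zero.

### 1.1 Our contributions

We study minimum-norm interpolation with the kernel and the data distribution both held fixed as $n\to\infty$.

1. **A deterministic bound on the interpolation weights.** We show that the inverse of a Gram matrix is nearly diagonal when the points are separated and the kernel changes little under a slight localization (Result 3.1).
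2. **Interpolation is benign on power-law inputs.** For Matérn kernels and ReLU NTKs, the noise contributes $O(\sigma^2/\log n)$ to the risk and the interpolant is consistent (Result 3.2). The input coordinates may be non-Gaussian and dependent. To our knowledge, this is the first proof of benign overfitting for any of these kernels on a fixed distribution.
3. **The cost of overfitting follows the local exponent of the learning curve.** This relation shows that the rate $1/\log n$ is optimal. For Matérn kernels on Gaussian inputs it also gives the exact averaged constant (Result 3.3).

### 1.2 Related Works

**Interpolation in fixed dimension.** Rakhlin & Zhai (2019) proved that Laplace interpolation is inconsistent in fixed odd dimension, for any bandwidth. Buchholz (2022), Beaglehole et al. (2023) and Haas et al. (2023) extended inconsistency to other kernels, including Sobolev kernels and deep ReLU NTKs. Consistent interpolation in fixed dimension is possible with singular local averages (Devroye et al., 1998; Belkin et al., 2018a), or with spiked kernels that change with $n$ (Haas et al., 2023). We keep the standard kernels unchanged.

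**Interpolation in growing dimension.** Liang & Rakhlin (2020), Liang et al. (2020), Ghorbani et al. (2021) and Mei et al. (2022) treat dimensions that grow as a power of $n$. Medvedev et al. (2024) give a benign example with subpolynomial dimension for the Gaussian kernel, under a Gaussian universality ansatz. Barzilai & Shamir (2024) bound the risk in terms of the kernel spectrum and the concentration of its eigenfunctions. Our upper bounds need neither, and they already hold when the power law extends over about $\log n$ coordinates.

**Kernels on power-law inputs.** Wortsman & Loureiro (2025) determine the spectrum of polynomial kernels on power-law Gaussian data. They derive the risk of a Hermite kernel for $\alpha<1$ and leave $\alpha\ge1$ open. Paquette et al. (2026) prove that polynomial random features preserve the exponent, and list general activations and the test error as open problems. Under the Gaussian ansatz, Mallinar et al. (2022) and Zhou et al. (2024) express the cost of overfitting through spectral decay. Result 3.3 is a rigorous counterpart of that connection.

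## 2 Setting

The input $\boldsymbol x\in\ell^2$ has law $P$ and coordinates

$$
x_k=k^{-\alpha/2}z_k,\qquad k\ge1,\qquad \alpha>1 .
$$

We assume that there is a constant $b$ such that:

- **(A1)** $\mathbb E\exp\big(b^{-1}\sum_k w_kz_k^2\big)\le\exp\big(\sum_kw_k\big)$ for all $w_k\in[0,1]$.
- **(A2)** For every $D$, the vector $(z_1,\dots,z_D)$ has a density bounded by $b^D$.

These conditions hold for every centered Gaussian law with eigenvalues $\lambda_k\asymp k^{-\alpha}$. They hold for independent $z_k$ with uniformly bounded densities and sub-Gaussian norms. They also hold when $\boldsymbol z$ is an arbitrary signal with uniformly bounded coordinates plus independent white Gaussian noise.

The labels are $y=f^*(\boldsymbol x)+\xi$, with $f^*\in L^2(P)$, $\mathbb E[\xi\mid\boldsymbol x]=0$ and $\mathbb E[\xi^2\mid\boldsymbol x]\le\sigma^2$.

We consider two families of kernels, both of the form

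$$
\kappa(\boldsymbol x,\boldsymbol x')=\rho(\boldsymbol x)\rho(\boldsymbol x')\int t(\boldsymbol x,\boldsymbol x')^s\,\mu(ds),\tag{1}
$$

where $\mu$ is a finite measure. We call $s$ the frequency.

- **Matérn kernels.** Here $\rho=1$, $t=\exp(-\|\boldsymbol x-\boldsymbol x'\|^2)$, and $\mu(ds)\propto s^{-1-\nu}e^{-\gamma/s}ds$ with $\nu,\gamma>0$. The case $\nu=1/2$ is the Laplace kernel $\exp(-2\sqrt\gamma\,\|\boldsymbol x-\boldsymbol x'\|)$.
- **ReLU NTKs.** For $L\ge1$ hidden layers and a bias in the first layer, let $\rho(\boldsymbol x)=(1+\|\boldsymbol x\|^2)^{1/2}$ and $t=(1+\langle\boldsymbol x,\boldsymbol x'\rangle)/(\rho(\boldsymbol x)\rho(\boldsymbol x'))$. The kernel is $\rho(\boldsymbol x)\rho(\boldsymbol x')F_L(t)$, where $F_0=\Sigma_0=t$ and
$$
\Sigma_j=g_1(\Sigma_{j-1}),\qquad F_j=\Sigma_j+F_{j-1}\,g_0(\Sigma_{j-1}),
$$
with $g_0(t)=1-\arccos(t)/\pi$ and $g_1(t)=tg_0(t)+\sqrt{1-t^2}/\pi$. The measure $\mu$ puts the nonnegative Taylor coefficients of $F_L$ on the integers. For this family we set $\nu=1/2$.

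Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. Given $n$ independent samples $(X,\boldsymbol y)$, the minimum-norm interpolant is

$$
\hat f_n(\boldsymbol x)=\kappa(\boldsymbol x,X)\kappa(X,X)^{-1}\boldsymbol y=\sum_{j=1}^nw_j(\boldsymbol x)\,y_j .
$$

Expectations and probabilities include an independent test point $\boldsymbol x$. Define

$$
v(\boldsymbol x)=\sum_jw_j(\boldsymbol x)^2,\qquad V_n=\mathbb E\,v(\boldsymbol x),\qquad B_n=\mathbb E\Big(\sum_jw_j(\boldsymbol x)f^*(\boldsymbol x_j)-f^*(\boldsymbol x)\Big)^2 .
$$

The excess risk satisfies

$$
\mathbb E\big(\hat f_n(\boldsymbol x)-f^*(\boldsymbol x)\big)^2\le B_n+\sigma^2V_n,\tag{2}
$$

with equality if $\mathbb E[\xi^2\mid\boldsymbol x]=\sigma^2$.

The positive constants $c,C$ depend only on $\alpha$, $b$ and the kernel, and may change from line to line.

## 3 Results

### 3.1 A deterministic bound on the interpolation weights

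The weights $w_j(\boldsymbol x)$ are proportional to the off-diagonal entries in one row of an inverse Gram matrix (Appendix A). We first bound such entries without any randomness. The symbol $\circ$ denotes the entrywise product.

**Result 3.1.** *Let $H\succeq\tau I$ be a symmetric matrix, with $\tau>0$. Let $S$ be positive semidefinite with unit diagonal, and suppose that $H\circ S\preceq(1+\delta)H$. Then, for every $i$,*

$$
\sum_j(1-S_{ij})\,(H^{-1})_{ij}^2\le\frac{\delta}{2\tau}\,(H^{-1})_{ii}.\tag{3}
$$

The proof (Appendix B) is a matrix form of the IMS localization formula for Schrödinger operators (Cycon et al., 1987). No upper bound on $H$ is needed. This matters because our Gram matrices have very large eigenvalues.

We will take $S_{ij}=t(\boldsymbol x_i,\boldsymbol x_j)^2$. Multiplication by $S$ shifts each frequency in Eq. (1) from $s$ to $s+2$. Since $\mu$ decays polynomially, this changes the high-frequency part of the kernel very little.

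### 3.2 Interpolation is benign on power-law inputs

**Result 3.2.** *Assume (A1) and (A2), and let $\kappa$ be a Matérn kernel or a ReLU NTK. For all $n\ge C$:*

*(a) With probability at least $1-n^{-c}$ we have $v(\boldsymbol x)\le C\rho(\boldsymbol x)^4/\log n$. Moreover,*

$$
V_n\le\frac{C}{\log n}.\tag{4}
$$

*(b) The bias satisfies*

$$
B_n\le(\log n)^C\inf_{g\in\mathcal H}\Big\{\|f^*-g\|_{L^2(P)}^2+\frac{\|g\|_{\mathcal H}^2}{n}\Big\}.\tag{5}
$$

*In addition:*

*(c) For every $f^*\in L^2(P)$ and $1\le p<2$, we have $\mathbb E|\hat f_n(\boldsymbol x)-f^*(\boldsymbol x)|^p\to0$ as $n\to\infty$.*

The infimum in Eq. (5) is $O(n^{-r})$ for some $r>0$ if $f^*\in\mathcal H$. The same holds under any source condition, meaning that $f^*$ lies in the range of a positive power of the kernel integral operator. In these cases,

$$
\mathbb E\big(\hat f_n(\boldsymbol x)-f^*(\boldsymbol x)\big)^2\le\frac{C\sigma^2}{\log n}+O(n^{-r/2})\longrightarrow0 .
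$$

Part (c) requires no smoothness. For labels in $\{-1,1\}$, the excess classification error of $\operatorname{sign}\hat f_n$ is at most $\mathbb E|\hat f_n-f^*|$. The interpolating classifier therefore attains the Bayes error in the limit, for every conditional law of the labels.

The proof (Appendices C–F) combines three effects of the power law.

- **Separation.** Squared distances between the samples are at least of order $(\log n)^{1-\alpha}$.
- **High frequencies.** Components with $s\gg(\log n)^\alpha$ have Gram matrices close to the identity. They act as a ridge of order $(\log n)^{-\alpha\nu}$.
- **Low frequencies.** Components with $s\ll(\log n)^\alpha$ have approximate rank $n^{1-c}$. Deleting them barely changes a typical row of the inverse.

After this deletion, Eq. (3) applies with $\delta\asymp(\log n)^{-\alpha}$. Dividing $\delta$ by the squared separation gives $1/\log n$ for every $\alpha$.

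Condition (A2) is used only for $D=\lceil\log(n+1)\rceil$. Parts (a) and (b) therefore also hold in any finite dimension at least this large, with the same constants.

### 3.3 The cost of overfitting follows the local exponent of the learning curve

To see whether Eq. (4) is sharp, consider the posterior variance of the Gaussian process with covariance $\kappa$,

$$
\varepsilon(\boldsymbol x)=\kappa(\boldsymbol x,\boldsymbol x)-\kappa(\boldsymbol x,X)\kappa(X,X)^{-1}\kappa(X,\boldsymbol x).
$$

We define the noiseless learning curve and its local exponent by

$$
\bar\varepsilon_n=\exp\mathbb E\log\varepsilon(\boldsymbol x),\qquad a_n=n\,(\log\bar\varepsilon_{n-1}-\log\bar\varepsilon_n).
$$

Thus $a_n$ is the discrete version of $-d\log\bar\varepsilon_n/d\log n$.

**Result 3.3.** *(a) Under the assumptions of Result 3.2,*

$$
V_n\ge a_n-o\Big(\frac1{\log n}\Big),\qquad \bar\varepsilon_n\asymp(\log n)^{-\alpha\nu},\qquad\limsup_{n\to\infty}V_n\log n\ge\alpha\nu.\tag{6}
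$$

*(b) Suppose that $\kappa$ is a Matérn kernel and $P$ is centered Gaussian with eigenvalues $\lambda_k\sim\lambda_0k^{-\alpha}$. Then $V_n=a_n+o(1/\log n)$, and for every $A>1$,*

$$
\lim_{n\to\infty}\ \sum_{n<m\le n^A}\frac{V_m}{m}=\alpha\nu\log A.\tag{7}
$$

The proof is in Appendix G. The sum of $1/(m\log m)$ over the same range tends to $\log A$. Equation (7) therefore says that a weighted average of $V_m\log m$ over $[n,n^A]$ converges to $\alpha\nu$. For the Laplace kernel, the cost of fitting the noise is $\alpha\sigma^2/(2\log n)$ in this averaged sense. Such slow decay is hard to distinguish from a plateau in experiments.

## 4 Conclusion

We proved that standard kernels can overfit benignly on a fixed distribution. For Matérn kernels and ReLU NTKs this happens for every input exponent $\alpha>1$, with no tuning of the bandwidth or the depth. The noise contributes $O(\sigma^2/\log n)$ to the risk, and this rate is optimal. The input exponent and the smoothness of the kernel affect only its constant.

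Our lower bound and exact constant concern averages over sample sizes. We have not proved that $V_n\log n$ converges, and for the NTK we have only the lower bound on the constant. For targets with no regularity at all, we prove consistency in $L^p$ for $p<2$ but not in $L^2$. Finite-width networks and spectra that decay faster than any power are also outside our analysis.

### AI use statement

This manuscript, including its proofs, was produced by a generative AI system.

### Reproducibility statement

The paper contains no experiments. Beyond textbook facts, the proofs use three published results, which are stated in Appendices C and G.2.

# Appendix

We write $\boldsymbol x_0$ for the test point, so that $\boldsymbol x_0,\dots,\boldsymbol x_n$ are exchangeable. We always take $n$ large, and outside Appendix B we set

$$
N=n+1,\qquad\ell=\log N,\qquad\tau=\ell^{-\alpha\nu},\qquad T(s)=\mu([s,\infty)).
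$$

Let $\rho_i=\rho(\boldsymbol x_i)\ge1$, $R=\operatorname{diag}(\rho_i)$ and $t_{ij}=t(\boldsymbol x_i,\boldsymbol x_j)$. Define the $N\times N$ matrices

$$
G_s=(t_{ij}^s),\qquad K^\circ=\int G_s\,\mu(ds),\qquad K=RK^\circ R,\qquad K_{\ge s}=R\int_{[s,\infty)}G_u\,\mu(du)\,R,\qquad\Theta=K^{-1}.
$$

For the NTK, $G_s$ is used only for integer $s$. Every $G_s$ is positive semidefinite with unit diagonal. Let $\lambda_\circ$ be the smallest eigenvalue of $K^\circ$, so that $K\succeq\lambda_\circ I$. Appendix D shows that $\lambda_\circ>0$ almost surely.

A random variable $Y$ is *moderate* if, for every fixed $q$, $\mathbb E|Y|^q\le\ell^{C_q}$ for large $n$. An event is *rare* if its probability is at most $Ce^{-c\sqrt\ell}$. Products of moderate variables are moderate, and the Cauchy–Schwarz inequality gives

$$
\mathbb E\big[|Y|\,\mathbf 1_{\mathcal A}\big]=o(\ell^{-2})\qquad\text{for moderate }Y\text{ and rare }\mathcal A.\tag{8}
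$$

## A The risk is determined by the inverse Gram matrix

Block inversion of $K$ gives $w_j(\boldsymbol x_0)=-\Theta_{0j}/\Theta_{00}$ and $\varepsilon(\boldsymbol x_0)=1/\Theta_{00}$. For a function $f$ with value vector $\boldsymbol f=(f(\boldsymbol x_i))_i$, put

$$
\varepsilon_i=\frac1{\Theta_{ii}},\qquad v_i=\varepsilon_i^2\sum_{j\ne i}\Theta_{ij}^2,\qquad\operatorname{err}_i(f)=\varepsilon_i(\Theta\boldsymbol f)_i .
$$

Then $V_n=\mathbb Ev_0$ and $B_n=\mathbb E\operatorname{err}_0(f^*)^2$. Since $1/K_{ii}\le\Theta_{ii}\le1/\lambda_\circ$ and $\Theta^2\preceq\Theta/\lambda_\circ$,

$$
\lambda_\circ\le\varepsilon_i\le C\rho_i^2,\qquad v_i\le\varepsilon_i/\lambda_\circ.\tag{9}
$$

## B Proof of Result 3.1

Write $S_{jk}=\sum_au_j^au_k^a$. Let $\boldsymbol w=H^{-1}\boldsymbol e_i$, and define vectors $\boldsymbol w^a$ by $w^a_j=(u_j^a-u_i^a)w_j$. Using $H\boldsymbol w=\boldsymbol e_i$, $\boldsymbol w^\top H\boldsymbol w=w_i$ and $S_{ii}=1$, we obtain

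$$
\begin{aligned}
\sum_a(\boldsymbol w^a)^\top H\boldsymbol w^a
&=\sum_{j,k}(S_{jk}-S_{ij}-S_{ik}+1)\,w_jH_{jk}w_k\\
&=\boldsymbol w^\top(H\circ S)\boldsymbol w-2\sum_jS_{ij}w_j(H\boldsymbol w)_j+w_i\\
&=\boldsymbol w^\top(H\circ S)\boldsymbol w-w_i\ \le\ \delta w_i .
\end{aligned}
$$

The left-hand side is at least $\tau\sum_a\|\boldsymbol w^a\|^2=2\tau\sum_j(1-S_{ij})w_j^2$. This proves Eq. (3). ∎

## C A frequency shift changes both kernel families only slightly

**Lemma 1.** *For $s\ge1$ we have $T(s)\asymp s^{-\nu}$. For $s\ge C$,*

$$
K_{\ge s}\circ G_2\preceq(1+C/s)\,K_{\ge s}.\tag{10}
$$

*Proof.* We have $G_u\circ G_2=G_{u+2}\succeq0$. For Eq. (10), it therefore suffices to show that the translate of $\mu|_{[s,\infty)}$ by $2$ is at most $(1+C/s)\,\mu|_{[s,\infty)}$.

For a Matérn kernel the tail estimate is immediate. The density $p$ of $\mu$ satisfies $p(u-2)/p(u)\le(u/(u-2))^{1+\nu}\le1+C/s$ for $u\ge s+2$.

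For the NTK we use the analysis of Chen & Xu (2021), with their bias parameter equal to zero. They show that $F_L$ continues analytically to a $\Delta$-domain, that is, a disc of radius greater than one with two outward acute sectors at $\pm1$ removed. In this domain,

$$
\begin{aligned}
F_L(z)&=F_L(1)-(A_++o(1))\sqrt{1-z}&&(z\to1),\\
F_L(z)&=F_L(-1)-(A_-+o(1))\sqrt{1+z}&&(z\to-1),
\end{aligned}
$$

where

$$
A_+=\frac{\sqrt2\,L(L+1)}{2\pi},\qquad A_-=\frac{\sqrt2}{\pi}\prod_{j=1}^{L-1}g_0(\Sigma_j(-1))\in\Big[0,\frac{\sqrt2}\pi\Big].
$$

By the transfer theorem (Flajolet & Sedgewick, 2009, Theorems VI.3 and VI.5), a term $O(|1\mp z|^r)$ in a $\Delta$-domain contributes $O(m^{-1-r})$ to the $m$-th Taylor coefficient, and likewise with $o$ in place of $O$. The coefficients $\mu_m$ of $F_L$ thus satisfy

$$
\mu_m=\frac{A_++(-1)^mA_-+o(1)}{2\sqrt\pi}\,m^{-3/2},
$$

which gives $T(s)\asymp s^{-1/2}$.

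Let $q$ be the affine function that agrees with $F_L$ at $\pm1$. Then $(1-z^2)(F_L-q)=O(|1\mp z|^{3/2})$ near $\pm1$, and the same theorem gives $\mu_m-\mu_{m-2}=O(m^{-5/2})$.

If $L\ge2$, then $A_+>A_-$, so $\mu_m\asymp m^{-3/2}$ for all large $m$. If $L=1$, this holds for even $m$, and $\mu_m=0$ for odd $m\ge3$ because $F_1(t)-t$ is even. In every case, $\mu_{m-2}\le(1+C/m)\mu_m$ for large $m$. ∎

## D Separation of the inputs bounds the smallest eigenvalue

Lower bounds on Gram matrices in terms of separation are classical (Narcowich & Ward, 1991; Ball, 1992). We need a version in which $\log N$ takes the place of the dimension. Taking $w_k=k^{-\alpha}$ in (A1) gives

$$
\mathbb Ee^{\|\boldsymbol x\|^2/b}\le C.\tag{11}
$$

**Lemma 2.** *For every fixed $\boldsymbol x'\in\ell^2$, integer $D\ge2$ and $\theta>0$,*

$$
\mathbb P\Big(\rho(\boldsymbol x)^2\big(1-t(\boldsymbol x,\boldsymbol x')^2\big)\le\theta D^{1-\alpha}\Big)\le(C\theta)^{D/8}.
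$$

*Proof.* We may assume that $\theta$ is small. For the NTK, $\rho(\boldsymbol x)^2(1-t^2)$ is the squared distance from $(1,\boldsymbol x)$ to the line spanned by $(1,\boldsymbol x')$. For a Matérn kernel, it is at least $\min(\|\boldsymbol x-\boldsymbol x'\|^2,1/2)$. In both cases the event places the first $D$ coordinates of $\boldsymbol x$ within distance $r=(\theta D^{1-\alpha})^{1/2}$ of a fixed line through the origin.

These coordinates have density at most $b^DD^{\alpha D/2}$. The part of the tube inside the ball of radius $M$ has volume at most $2M(Cr/\sqrt D)^{D-1}$. Since $r/\sqrt D=\sqrt\theta\,D^{-\alpha/2}$, the probability is at most

$$
M(C\theta)^{(D-1)/2}+\mathbb E\|\boldsymbol x\|/M .
$$

Choose $M=(C\theta)^{-(D-1)/4}$ and use $(D-1)/4\ge D/8$. ∎

**Lemma 3.** *(i) The variables $\max_i\rho_i$ and $1/\lambda_\circ$ are moderate. Conditionally on any one point $\boldsymbol x_j$, the variables $\max_{i\ne j}\rho_i$ and $1/\lambda_\circ$ are moderate, uniformly in $\boldsymbol x_j$.*

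*(ii) There is a permutation-invariant event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CN^{-2}$ on which*

$$
\rho_i^2\le C\ell,\qquad\rho_i^2(1-t_{ij}^2)\ge c\,\ell^{1-\alpha}\qquad(i\ne j).\tag{12}
$$

*On $\mathcal E$, for each fixed $M$ and all $s\le M\ell^\alpha$,*

$$
K\succeq K_{\ge s}\succeq c_M\tau I.\tag{13}
$$

*For Matérn kernels we also have $\|G_u-I\|\le N^{-2}$ on $\mathcal E$ for all $u\ge C_1\ell^\alpha$, where $C_1$ is a constant.*

*Proof.* (i) The claims about $\rho$ follow from Eq. (11). Fix $j$, and let $U$ be the minimum of $\rho_i^2(1-t_{ii'}^2)$ over $i\ne j$ and $i'\ne i$. Take $D=\lceil\ell\rceil$ in Lemma 2. Since $N^2\le e^{2D}$, a union bound gives

$$
\mathbb P\big(U\le\theta D^{1-\alpha}\mid\boldsymbol x_j\big)\le(C\theta)^{D/8}\qquad\text{for all }\theta>0 .
$$

Hence $1/U$ is conditionally moderate.

Every pair contains an index other than $j$, so $\Delta:=\min_{i\ne i'}(1-t_{ii'}^2)\ge U/\max_{i\ne j}\rho_i^2$. For $u\ge2\log(2N)/\Delta$, the off-diagonal entries of $G_u$ have modulus at most $e^{-u\Delta/2}\le1/(2N)$, and so $G_u\succeq I/2$. Lemma 1 now gives $\lambda_\circ\ge c(\Delta/\ell)^\nu$, which proves (i).

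(ii) Let $\mathcal E$ be the event in Eq. (12). Its probability is bounded using Eq. (11), Lemma 2 with $D=\lceil\ell\rceil$ and a small constant $\theta$, and a union bound.

Let $I_u=\{i:u\ge C_1\rho_i^2\ell^\alpha\}$. If $C_1$ is large, then on $\mathcal E$ we have $|t_{ij}|^u\le N^{-3}$ for $i\in I_u$ and $j\ne i$. Set to zero all off-diagonal entries of $G_u$ in the rows and columns indexed by $I_u$. This changes $G_u$ by at most $N^{-2}$ in operator norm. What remains is the direct sum of the identity on $I_u$ and a principal submatrix of $G_u$. Hence

$$
G_u\succeq\operatorname{diag}(\mathbf 1_{I_u})-N^{-2}I .
$$

When $\rho=1$, the same comparison proves the last claim of the lemma.

Integrating over $u\ge M\ell^\alpha$, multiplying by $R$ on both sides, and using Lemma 1, we get

$$
K_{\ge M\ell^\alpha}\succeq c_M\tau\operatorname{diag}(\rho_i^{2-2\nu})-C\ell N^{-2}I .
$$

Either $\rho=1$ or $\nu=1/2$, so $\rho_i^{2-2\nu}\ge1$. Equation (13) follows. ∎

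By Eq. (9) and Lemma 3, the variables $v_0$ and $\log\varepsilon_0$ are moderate.

## E Low frequencies barely change the inverse

### E.1 Feature maps

Let $\beta=(\beta_k)_{k\ge1}$ range over finitely supported multi-indices. We can write $t(\boldsymbol x,\boldsymbol x')^u=\langle\phi_u(\boldsymbol x),\phi_u(\boldsymbol x')\rangle$, where

$$
\phi_{u,\beta}(\boldsymbol x)=e^{-u\|\boldsymbol x\|^2}\sqrt{\frac{(2u)^{|\beta|}}{\beta!}}\;\boldsymbol x^\beta
\qquad\text{or}\qquad
\phi_{u,\beta}(\boldsymbol x)=\sqrt{\frac{u!}{\beta!\,(u-|\beta|)!}}\;\frac{\boldsymbol x^\beta}{\rho(\boldsymbol x)^u}
$$

for the Matérn family and the NTK family (with $|\beta|\le u$), respectively.

For fixed $\boldsymbol x$, the squares $\phi_{u,\beta}(\boldsymbol x)^2$ form a probability law on $\beta$. In the first case the $\beta_k$ are independent Poisson variables with means $2ux_k^2$. In the second they are multinomial counts from $u$ trials, with probabilities $x_k^2/\rho^2$ and one further cell of probability $1/\rho^2$. In both cases, for $\theta_k\ge0$,

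$$
\sum_\beta\phi_{u,\beta}(\boldsymbol x)^2e^{\sum_k\theta_k\beta_k}\le\exp\Big(2u\sum_kx_k^2(e^{\theta_k}-1)\Big).\tag{14}
$$

Call a sequence $s=s(n)$ *compressible* if there is $\zeta\in(0,1)$ with the following property. For large $n$ and every frequency $u\le s$, some orthogonal projection $\Pi_u$ of rank at most $N^{1-\zeta}$ satisfies

$$
\mathbb E\|\phi_u(\boldsymbol x)-\Pi_u\phi_u(\boldsymbol x)\|^2\le N^{-\zeta}.
$$

**Lemma 4.** *There is $c_1>0$ such that $s_1=c_1\ell^\alpha$ is compressible.*

*Proof.* For real $D\ge1$, define $\omega_k$ by $e^{\omega_k}=1+(k/D)^\alpha$, and put $\theta=(\alpha-1)/(2\alpha)$. We have $(1+y)^\theta-1\le\min(y,y^\theta)$ for $y\ge0$. Hence, if $u\le D^\alpha/(2b)$,

$$
2ux_k^2(e^{\theta\omega_k}-1)\le\frac{z_k^2}{b}\min\big\{1,(D/k)^{(\alpha+1)/2}\big\}.
$$

The minima sum to at most $CD$ because $\alpha>1$. By Eq. (14) and (A1),

$$
\sum_\beta\mathbb E\phi_{u,\beta}(\boldsymbol x)^2\,e^{\theta\langle\omega,\beta\rangle}\le e^{CD}.
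$$

Let $\mathcal B=\{\beta:\langle\omega,\beta\rangle\le AD\}$ with $A=(C+1)/\theta$. Then $\sum_{\beta\notin\mathcal B}\mathbb E\phi_{u,\beta}^2\le e^{-D}$. Moreover,

$$
|\mathcal B|\le e^{AD}\sum_\beta e^{-\langle\omega,\beta\rangle}=e^{AD}\prod_k\big(1+(D/k)^\alpha\big)\le e^{C'D},
$$

since $\int_0^\infty\log(1+y^{-\alpha})\,dy<\infty$. Take $D=\ell/(2C')$, and let $\Pi_u$ keep the coordinates in $\mathcal B$. ∎

### E.2 Deleting the low frequencies

**Lemma 5.** *Let $s\asymp\ell^\alpha$ be compressible, and put $H=K_{\ge s}$. There is $\zeta'>0$ such that, with probability at least $1-N^{-\zeta'}$, the event $\mathcal E$ holds and*

$$
\|(H^{-1}-\Theta)\boldsymbol e_0\|\le N^{-\zeta'},\qquad\varepsilon_0\le\frac{1+o(1)}{(H^{-1})_{00}}\le(1+o(1))\,\rho_0^2\,T(s).\tag{15}
$$

*Proof.* We first find one subspace that serves all low frequencies. For the NTK, let the grid consist of the integers in $[0,s]$, and put $u'=u$. For a Matérn kernel, take a grid of mesh $N^{-\zeta/2}$ in $[0,s]$, and let $u'$ be the grid point nearest to $u$. In that case

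$$
\|\phi_u(\boldsymbol x)-\phi_{u'}(\boldsymbol x)\|^2=2-2e^{-(\sqrt u-\sqrt{u'})^2\|\boldsymbol x\|^2}\le2|u-u'|\,\|\boldsymbol x\|^2 .
$$

In both cases, $\mathbb E\|\phi_u-\Pi_{u'}\phi_{u'}\|^2\le CN^{-\zeta/2}$.

Let $\mathcal F$ be the span of all coordinate functions of $\Pi_{u'}\phi_{u'}$, as $u'$ ranges over the grid. Its dimension $m$ is at most $N^{1-\zeta/3}$. Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of the value vectors of $\mathcal F$. Then

$$
\operatorname{tr}(QG_uQ)\le\sum_i\|\phi_u(\boldsymbol x_i)-\Pi_{u'}\phi_{u'}(\boldsymbol x_i)\|^2 .
$$

Put $J=\int_{[0,s)}G_u\,\mu(du)$, and list eigenvalues in decreasing order. Since $Q$ has corank at most $m$,

$$
\mathbb E\sum_{j>m}\lambda_j(J)\le\mathbb E\operatorname{tr}(QJQ)\le CN^{1-\zeta/2}.
$$

We have $K-H=RJR$. The matrix $\Theta^{1/2}(K-H)\Theta^{1/2}$ lies between $0$ and $I$. On $\mathcal E$, its $j$-th eigenvalue is also at most $C\ell\lambda_j(J)/\tau$, by Eqs. (12) and (13). Therefore

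$$
\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\Theta(K-H)\big]\le m+\frac{C\ell}{\tau}N^{1-\zeta/2}\le N^{1-\zeta/4}.
$$

Next, write $H^{-1}-\Theta=H^{-1/2}WH^{-1/2}$ with $W=I-H^{1/2}\Theta H^{1/2}$. Here $0\preceq W\preceq I$ and $\operatorname{tr}W=\operatorname{tr}\Theta(K-H)$. On $\mathcal E$ it follows that $\|H^{-1}-\Theta\|_F^2\le C\tau^{-2}\operatorname{tr}W$. By exchangeability,

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|(H^{-1}-\Theta)\boldsymbol e_0\|^2\big]\le C\tau^{-2}N^{-\zeta/4}.
$$

Markov's inequality gives the first bound in Eq. (15).

Finally, on $\mathcal E$ we have $(H^{-1})_{00}\ge1/H_{00}=1/(\rho_0^2T(s))\ge c/\ell$. Thus

$$
\Theta_{00}\ge(H^{-1})_{00}-N^{-\zeta'}=(1-o(1))(H^{-1})_{00},
$$

which gives the remaining bounds. ∎

## F Derivation of the risk bounds in Result 3.2

Let $H=K_{\ge s_1}$, with $s_1$ from Lemma 4, and put $d_0=(H^{-1})_{00}$. Let $\mathcal G\subset\mathcal E$ be the event in Lemma 5, so that $\mathbb P(\mathcal G^c)\le N^{-c}$. On $\mathcal G$, Eqs. (13) and (15) give

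$$
c\tau\le\varepsilon_0\le\frac2{d_0}\le C\rho_0^2\tau.\tag{16}
$$

### F.1 The variance

On $\mathcal G$, apply Result 3.1 with $S=G_2$. Lemma 1 gives $\delta=C\ell^{-\alpha}$, and Lemma 3 gives $H\succeq c\tau I$ and $1-S_{0j}\ge c\ell^{1-\alpha}/\rho_0^2$ for $j\neq0$. Hence

$$
\sum_{j\ne0}(H^{-1})_{0j}^2\le\frac{C\rho_0^2\,d_0}{\tau\ell}.
$$

Combining this with Eqs. (15) and (16), we obtain on $\mathcal G$

$$
v_0\le\frac{8}{d_0^2}\Big(\frac{C\rho_0^2d_0}{\tau\ell}+N^{-2c}\Big)\le\frac{C\rho_0^4}{\ell}.\tag{17}
$$

We have $\mathbb E\rho_0^4\le C$ by Eq. (11), and $\mathbb E[v_0\mathbf 1_{\mathcal G^c}]=o(\ell^{-2})$ by Eq. (8). This proves (a).

### F.2 The squared bias

Let $\Theta^\circ=(K^\circ)^{-1}$. Then $\operatorname{err}_i(f)=\rho_i(\Theta^\circ R^{-1}\boldsymbol f)_i/\Theta^\circ_{ii}$, and $1/\Theta_{ii}^\circ\le K^\circ_{ii}\le C$.

Write $f^*=g+g'$ with $g\in\mathcal H$. The quantity $\boldsymbol g^\top\Theta\boldsymbol g$ is the squared norm of the minimum-norm interpolant of $g$. Therefore

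$$
\|\Theta^\circ R^{-1}\boldsymbol g\|^2\le\frac{\boldsymbol g^\top\Theta\boldsymbol g}{\lambda_\circ}\le\frac{\|g\|_{\mathcal H}^2}{\lambda_\circ}.
$$

Using also $\|\Theta^\circ\|=1/\lambda_\circ$ and $\max_i\rho_i\le\rho_j\max_{i\ne j}\rho_i$, we get

$$
\sum_i\operatorname{err}_i(f^*)^2\le C\,\frac{\max_i\rho_i^2}{\lambda_\circ}\,\|g\|_{\mathcal H}^2+C\sum_j\frac{\max_{i\ne j}\rho_i^2}{\lambda_\circ^2}\,g'(\boldsymbol x_j)^2 .
$$

Take expectations, conditioning on $\boldsymbol x_j$ in the $j$-th term, and apply Lemma 3(i). The left-hand side has mean $NB_n$. Dividing by $N$ proves (b).

### F.3 Arbitrary targets

Let $f\in L^2(P)$. Equations (16) and (13), together with exchangeability, give

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,\rho_0^{-4}\operatorname{err}_0(f)^2\big]\le\frac{C\tau^2}{N}\,\mathbb E\big[\mathbf 1_{\mathcal E}\|\Theta\boldsymbol f\|^2\big]\le C\|f\|_{L^2}^2 .
$$

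All moments of $\rho_0$ are finite. For $p<2$, Hölder's inequality therefore yields $\mathbb E[\mathbf 1_{\mathcal G}|\operatorname{err}_0(f)|^p]\le C_p\|f\|_{L^2}^p$. On the complement, Hölder's inequality and (b) with $g=0$ give

$$
\mathbb E\big[\mathbf 1_{\mathcal G^c}|\operatorname{err}_0(f)|^p\big]\le N^{-c(1-p/2)}\,\ell^{C}\,\|f\|_{L^2}^p .
$$

The linear maps $f\mapsto\operatorname{err}_0(f)$ are thus bounded from $L^2$ to $L^p$, uniformly in $n$. By (b), they tend to zero on $\mathcal H$. The noise term tends to zero by (a). Part (c) follows once we know that $\mathcal H$ is dense in $L^2(P)$.

Suppose that $g\in L^2(P)$ is orthogonal to $\mathcal H$. Then $\iint g(\boldsymbol x)\kappa(\boldsymbol x,\boldsymbol x')g(\boldsymbol x')\,dP\,dP=0$, so $\int g\rho\,\phi_u\,dP=0$ for $\mu$-almost every $u$.

- For a Matérn kernel, fix one such $u>0$. The signed measure $ge^{-u\|\boldsymbol x\|^2}dP$ has exponential moments, and all its polynomial moments vanish. Its finite-dimensional marginals are therefore zero, and $g=0$.
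- For the NTK, put $\hat{\boldsymbol x}=(1,\boldsymbol x)/\rho(\boldsymbol x)$. The measure $g\rho\,dP$ annihilates all monomials in $\hat{\boldsymbol x}$ of large even degree. Multiplying by $\sum_k\hat x_k^2=1$ shows that it annihilates those of every even degree. It thus annihilates all polynomials in the bounded functions $\hat x_0\hat x_k$, $k\ge0$. These functions determine $\boldsymbol x$, so $g=0$ by the monotone class theorem. ∎

## G Derivation of the local-exponent relations in Result 3.3

In this appendix, constants may also depend on a fixed $\eta\in(0,1)$.

### G.1 The lower bound

Let $r_{ij}^2=\Theta_{ij}^2/(\Theta_{ii}\Theta_{jj})$. Deleting the point $\boldsymbol x_j$ replaces $\Theta_{ii}$ by $\Theta_{ii}-\Theta_{ij}^2/\Theta_{jj}$. It therefore replaces $\varepsilon_i$ by $\varepsilon_i/(1-r_{ij}^2)$. By exchangeability,

$$
a_n=\frac1N\,\mathbb E\sum_{i\ne j}\log\frac1{1-r_{ij}^2},\qquad V_n=\frac1N\,\mathbb E\sum_{i\ne j}r_{ij}^2\,\frac{\varepsilon_i}{\varepsilon_j}\ \ge\ \frac1N\,\mathbb E\sum_{i\ne j}r_{ij}^2.\tag{18}
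$$

The inequality pairs $(i,j)$ with $(j,i)$ and uses $y+1/y\ge2$.

For pairs with $r_{ij}^2\le\eta$, the logarithm in Eq. (18) is at most $r_{ij}^2/(1-\eta)$.

Now suppose that $r_{ij}^2>\eta$. Since $r_{ij}^2=|\varepsilon_i\Theta_{ij}|\,|\varepsilon_j\Theta_{ij}|$, one of $(\varepsilon_i\Theta_{ij})^2$ and $(\varepsilon_j\Theta_{ij})^2$ exceeds $\eta$. The number of such ordered pairs is therefore at most $(2/\eta)\sum_iv_i\mathbf 1\{v_i>\eta\}$. For each of them, $1/(1-r_{ij}^2)\le K_{ii}/\varepsilon_i\le C\max_k\rho_k^2/\lambda_\circ$, and the last variable is moderate.

The event $\{v_0>\eta\}$ is rare, by Eqs. (17) and (11). Equation (8) now gives

$$
a_n\le\frac{V_n}{1-\eta}+o(\ell^{-2}).
$$

Since $V_n\le C/\ell$ and $\eta$ is arbitrary, $V_n\ge a_n-o(1/\ell)$.

Equations (16) and (8) give $\log\bar\varepsilon_n=-\alpha\nu\log\ell+O(1)$. For a fixed large $n_0$, telescoping yields

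$$
\sum_{n_0<m\le n}\frac{a_m}{m}=\log\bar\varepsilon_{n_0}-\log\bar\varepsilon_n=\alpha\nu\log\log n+O(1).
$$

If $V_m\le\theta/\log m$ for all large $m$, the left-hand side is at most $(\theta+o(1))\log\log n$. Hence $\theta\ge\alpha\nu$, which proves (a).

### G.2 The exact constant for Gaussian inputs

By Eq. (18), the main task is to show that the $\varepsilon_i$ are nearly equal. We locate the frequency at which $G_u$ passes from approximately low rank to approximately the identity. The method is the typical-subspace argument of Hausladen et al. (1996).

**The threshold frequency.** Under $\mathcal N(0,\lambda)$, the kernel $e^{-u(x-x')^2}$ has eigenvalues $(1-q)q^j$, $j\ge0$, where

$$
q=q(u\lambda)=\frac{\sqrt{1+8u\lambda}-1}{\sqrt{1+8u\lambda}+1}\le\min(1,2u\lambda)
$$

(Rasmussen & Williams, 2006, Section 4.3.1). The eigenvalues of $\mathbb E\,\phi_u\phi_u^\top$ are therefore $p_\beta=\prod_k(1-q_k)q_k^{\beta_k}$, with $q_k=q(u\lambda_k)$.

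Draw $\beta$ from the law $p$, and put $Y_u=-\log p_\beta$. Its mean is $h(u)=\sum_k\mathsf h(u\lambda_k)$, where $\mathsf h(y)$ is the entropy of the geometric law with ratio $q(y)$. The function $\mathsf h$ is increasing. It is $O(y\log(1/y))$ near zero and $O(\log y)$ near infinity. Dominated convergence gives

$$
h(u)\sim h_*u^{1/\alpha},\qquad h_*=\int_0^\infty\mathsf h(\lambda_0y^{-\alpha})\,dy\in(0,\infty).
$$

Set $s_*=(\ell/h_*)^\alpha$, so that $h(s_*)\sim\ell$.

Choose $\theta_0\in(0,1/4)$ with $(1-2\theta_0)\alpha>1$. For $|\theta|\le\theta_0$ and $u\le C\ell^\alpha$,

$$
\frac{d^2}{d\theta^2}\log\mathbb Ee^{\theta Y_u}=\sum_k\frac{q_k^{1-\theta}\log^2q_k}{(1-q_k^{1-\theta})^2}\le C\sum_kq_k^{1-2\theta_0}\le C\ell .
$$

By Chernoff's bound, for each $\eta'>0$ there is $c>0$ such that, uniformly over these $u$,

$$
\mathbb P\big(|Y_u-h(u)|>\eta'\ell\big)\le2N^{-c}.\tag{19}
$$

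Fix $\eta'>0$ so that, for large $n$, $h((1-\eta)s_*)\le(1-2\eta')\ell$ and $h((1+\eta)s_*)\ge(1+2\eta')\ell$.

**Below the threshold.** Let $u\le(1-\eta)s_*$. At most $N^{1-\eta'}$ eigenvalues satisfy $p_\beta\ge N^{-(1-\eta')}$. By Eq. (19), the others sum to at most $2N^{-c}$. Thus $(1-\eta)s_*$ is compressible. Outside a rare event, Lemma 5 gives

$$
\varepsilon_0\le(1+o(1))\,T((1-\eta)s_*).\tag{20}
$$

**Above the threshold.** Let $(1+\eta)s_*\le u\le C_1\ell^\alpha$. By Eq. (19), the eigenvalues larger than $N^{-1-\eta'}$ sum to at most $2N^{-c}$. Split $\phi_u$ into its projection onto their eigenvectors and the remainder. This splits the Gram matrix as $G_u=G'+G''$, with

$$
\mathbb E\operatorname{tr}G'\le2N^{1-c},\qquad\mathbb E\sum_{i\ne j}(G''_{ij})^2\le N^2\sum_{p_\beta\le N^{-1-\eta'}}p_\beta^2\le N^{1-\eta'}.
$$

The matrix $G_u-I$ is the sum of the off-diagonal parts of $G'$ and $G''$. In trace norm $\|\cdot\|_1$, the first is at most $2\operatorname{tr}G'$, and the second is at most $\sqrt N$ times its Frobenius norm. Hence $\mathbb E\|G_u-I\|_1\le CN^{1-c}$. For $u\ge C_1\ell^\alpha$, Lemma 3 gives $\|G_u-I\|_1\le1/N$ on $\mathcal E$.

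Put $H'=K_{\ge(1+\eta)s_*}$ and $T'=T((1+\eta)s_*)$. Integrating over $u$ and using Eq. (13), we obtain

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|(H')^{-1}-I/T'\|_1\big]\le C\tau^{-2}\,\mathbb E\big[\mathbf 1_{\mathcal E}\|H'-T'I\|_1\big]\le C\tau^{-2}N^{1-c}.
$$

The trace norm bounds the sum of the absolute diagonal entries, and $\Theta\preceq(H')^{-1}$. By exchangeability and Markov's inequality, outside a rare event,

$$
\varepsilon_0\ge(1-o(1))\,T((1+\eta)s_*).\tag{21}
$$

**Conclusion.** For a Matérn kernel, $s^\nu T(s)$ converges to a positive constant. Equations (20) and (21) hold for every $\eta$, so for every $\eta$ the event $|\varepsilon_0/T(s_*)-1|>\eta$ is rare. Call an index $i$ atypical if the corresponding event holds for $\varepsilon_i$.

In the sum for $V_n$ in Eq. (18), a pair of typical indices has $\varepsilon_i/\varepsilon_j\le(1+\eta)/(1-\eta)$. Every term equals $\varepsilon_i^2\Theta_{ij}^2\le C\Theta_{ij}^2$. The pairs that contain an atypical index therefore sum to at most $C\lambda_\circ^{-2}$ times the number of atypical indices. Using $y\le\log(1/(1-y))$ and Eq. (8), we obtain

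$$
V_n\le\frac{1+\eta}{1-\eta}\,a_n+o(\ell^{-2}).
$$

Part (a) and Eq. (4) give $a_n\le V_n+o(1/\ell)=O(1/\ell)$. Since $\eta$ is arbitrary, $V_n=a_n+o(1/\ell)$.

The same concentration and Eq. (8) give

$$
\log\bar\varepsilon_n=\log T(s_*)+o(1)=-\alpha\nu\log\ell+\text{const}+o(1).
$$

Therefore

$$
\sum_{n<m\le n^A}\frac{V_m}{m}=\log\bar\varepsilon_n-\log\bar\varepsilon_{\lfloor n^A\rfloor}+o(1)\longrightarrow\alpha\nu\log A,
$$

which is Eq. (7). ∎
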